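# The Square Root of the Horizon: Near-Minimax Passive Reinforcement Learning with a Finite Model Class under Transition Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-free videos are expected to shorten the effective horizon of online reinforcement learning (RL). We determine by how much, for episodic MDPs with horizon $H$, $A$ actions and a known terminal reward in $[0,1]$, whose dynamics lie in a known class of $K$ models. The learner competes with every policy whose state-to-state transitions are covered by the videos up to a given factor $C$. The dynamics may be stochastic, and the effects of actions need not be identifiable from the videos. With $\tilde O(CH^2)$ videos per episode, our algorithm has regret $O(H^{1/4}\sqrt{CAT\log K})$ over $T$ episodes. Tuned differently, it comes within $\varepsilon$ of the best covered policy after $\tilde O\big(CA\log K\,(\varepsilon^{-2}+\sqrt H/\varepsilon)\big)$ episodes. Both rates are optimal up to logarithmic factors, even with unlimited videos, when $A\ge3$, $C\le2^{H/4}$, and $H,C,K,T,1/\varepsilon$ are large enough. If the learner sees only independent still frames, regret $\tilde\Omega(H^{1/2}\sqrt{CAT\log K})$ is unavoidable under the same assumptions.

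## 1. Introduction

Recordings of behavior are far more plentiful than logs of the actions behind them. Passive RL uses such recordings to reduce the interaction that an agent needs (Baker et al., 2022; Ghosh et al., 2023).

Wu et al. (2024) proposed that the statistical value of passive data lies in shortening the horizon. They consider linear MDPs with *identifiable* dynamics, in which the set of outcome distributions available at each state is known. A value function can then be learned offline, and online learning becomes a bandit problem. Their work leaves two questions. Does any saving survive when a video cannot tell us whether an outcome was caused by an action or by chance? And how large is the saving for the best possible algorithm?

We answer both questions for a finite realizable model class, finite actions and a known terminal reward. The only condition on the videos is that they cover the transitions $(s,s')$ of the comparator policy up to a given factor $C$. With $\kappa=CA\log K$, the rates are as follows. The lower bounds hold in the parameter ranges of Theorems 3.3 and 3.4.

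| Passive data | Regret | Episodes for accuracy $\varepsilon$ |
|---|---|---|
| Independent still frames | $\tilde\Omega(H^{1/2}\sqrt{\kappa T})$ | $\tilde\Omega(\kappa H/\varepsilon^2)$ |
| Videos | $\tilde\Theta(H^{1/4}\sqrt{\kappa T})$ | $\tilde\Theta(\kappa/\varepsilon^2+\kappa\sqrt H/\varepsilon)$ |

Videos therefore shorten the horizon without identifiability, and the saving requires seeing motion. For regret, they replace $H$ by $\sqrt H$, and no amount of video does better. For learning a final policy, they remove the horizon from the leading term.

Our algorithm, **Video-Scored Planners (VSP)**, infers no action labels and does not model the demonstrator. It watches where its own value function changes along a video, and gives more weight to models that disagree with the majority at those states.

### 1.1. Related Work

**Passive RL.** The closest works are Wu et al. (2024) and Song et al. (2024). Our coverage condition is a density-ratio analogue of the former's condition on features of state pairs. Song et al. assume state coverage, admissible data and value-function completeness, and obtain a sample bound of order $C^2AH^3/\varepsilon^2$ times a logarithmic class size, in our reward normalization. Both use function-approximation assumptions different from ours, and neither determines the optimal horizon dependence. Other theory concerns expert observations (Sun et al., 2019), representations (Misra et al., 2024), inverse dynamics (Morin et al., 2026) and identification of latent actions (Schur, 2026).

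**Horizon Dependence.** Jiang and Agarwal (2018) asked whether long horizons are statistically costly once returns are normalized. Nearly or fully horizon-free online bounds are known for time-homogeneous tabular MDPs (Wang et al., 2020; Zhou et al., 2026) and under bounded eluder dimension (Huang et al., 2024; Wang et al., 2024). Here both the state space and the eluder dimension may be exponentially large. The coverability bounds of Xie et al. (2023) are polynomial in the horizon. For data with action labels, see the offline results of Wang et al. (2024) and Xi and Xie (2026).

**Techniques.** We build on optimistic exponential weights (Zhang, 2022; Agarwal & Zhang, 2022), the trade-off between regret and Hellinger information (Foster et al., 2021), and planning with an information bonus (Hao & Lattimore, 2022). Total-variance arguments are standard in RL (Azar et al., 2013). The $\sqrt H$ bound on the variation of a bounded martingale, and entropy refinements of it, come from repeated games (Mertens & Zamir, 1977; Neyman, 2013). To our knowledge, the trimmed planner, the video score and the random-walk lower bound are new.

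## 2. Preliminary

The state space is an arbitrarily large finite set with layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$. There are $A\ge2$ actions, and each step moves to the next layer. An episode earns a known reward $r(s_{H+1})\in[0,1]$, for example the indicator of a goal. The learner knows transition kernels $P_1,\dots,P_K$, one of which is the true kernel $P_\star$. Online episodes always start at $s_1$.

Policies may be randomized and history dependent. We write $v(\pi)$ for the expected reward of $\pi$, and $d^\pi(s,s')$ for the probability that its trajectory contains the transition $s\to s'$. For distributions $P,Q$, let $P\varphi=\sum_yP(y)\varphi(y)$ and
$$D(P,Q)=\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2 .$$
The function $\sqrt D$ is a metric.

### 2.1. Videos and Transition Coverage

A *video* is the state sequence $(s_1,\dots,s_{H+1})$ of an unknown behavior policy $\pi^b$ in the true MDP. Videos are independent. The behavior policy is unrestricted and may be a mixture of demonstrators. Let $\mu=d^{\pi^b}$.

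**Definition 2.1 (Transition Coverage).** For $C\ge1$, a policy $\pi$ is *$C$-covered* if $d^\pi(s,s')\le C\mu(s,s')$ for all $s,s'$. Let $v_C$ be the supremum of $v(\pi)$ over $C$-covered policies.

The usual single-policy coverage of state-action pairs implies this condition. The learner is given $C$. We define
$$\mathrm{SubOpt}(\pi)=v_C-v(\pi),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\mathrm{SubOpt}(\pi^{(t)}),$$
where $\pi^{(t)}$ is played in episode $t$. These are the ordinary suboptimality and regret whenever an optimal policy is $C$-covered.

## 3. Theoretical Analysis

What can a video teach us if it cannot separate control from chance? Fix a value function $V$ with range $[0,1]$. An unexpectedly good action can gain only as much as $V$ changes in one step. By transition coverage, the changes along a good policy also appear in the videos, whatever their cause there.

If $V$ is approximately optimal, it is approximately a supermartingale along every video. Its squared increments then sum to $O(1)$ in expectation, so its absolute increments sum to $O(\sqrt H)$. The total gain that must be investigated is thus of order $C\sqrt H$, where counting steps would give $CH$. The difficulty is to exploit this when $V$ is still being learned and the law of the videos is unknown.

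### 3.1. Theoretical Guarantees

All results use the setting of Section 2. Fix $\delta\in(0,1/2]$ and let $\iota=\log(K/\delta)$.

**Theorem 3.1 (Regret).** *With suitable parameters, Algorithm 1 uses $\lceil CH^2\rceil$ videos per episode on average and satisfies*
$$\mathrm{Reg}(T)\le1000\,H^{1/4}\sqrt{CAT\iota},$$
*both in expectation and with probability at least $1-\delta$.*

**Theorem 3.2 (Sample Complexity).** *Let $\varepsilon\in(0,1/2]$. With suitable parameters, Algorithm 1 uses*
$$T=O\left(CA\iota\left(\frac1{\varepsilon^2}+\frac{\sqrt H\log^{3/2}(1/\varepsilon)}{\varepsilon}\right)\right)$$
*episodes and $O(CH^2\log^2(1/\varepsilon))$ videos per episode on average. With probability at least $1-\delta$, its output has suboptimality at most $\varepsilon$.*

Appendix A.1 proves both theorems. The next two give lower bounds. In them, $c$ and $c_0$ are positive absolute constants, and we assume
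$$A\ge3,\qquad H\ge c_0,\qquad c_0\le C\le2^{H/4}.$$
A *family* consists of at most $K$ models, each with a behavior policy. A learner is *$\varepsilon$-accurate* if, on each member, its output has suboptimality at most $\varepsilon$ with probability at least $1/2$.

**Theorem 3.3 (Unlimited Videos).** *Suppose the learner knows the exact law of the videos.*

*(a) If $K\ge CAHT$ and $T\ge CA\sqrt H\log K$, there is a family on which every learner has worst-case expected regret at least*
$$c\,H^{1/4}\sqrt{\frac{CAT\log K}{\log(CAHT)}}.$$

*(b) If $\varepsilon\le c$ and $K\ge CAH/\varepsilon$, there is a family on which every $\varepsilon$-accurate learner needs*
$$T\ge\frac{c\,CA\log K}{\log(CAH/\varepsilon)}\left(\frac1{\varepsilon^2}+\frac{\sqrt H}{\varepsilon}\right).$$

**Theorem 3.4 (Unlimited Still Frames).** *Suppose the learner knows only the exact marginal law of each frame, and $K\ge CAH$. Keep the benchmark $v_C$, and put $\kappa'=CA\log K/\log(CAH)$. For $T\ge CAH\log K$, some family forces worst-case expected regret at least $c\sqrt{\kappa'HT}$. For $\varepsilon\le c$, some family forces every $\varepsilon$-accurate learner to use $T\ge c\kappa'H/\varepsilon^2$ episodes.*

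The proofs are in Appendices A.2 and A.3. The comparator in each construction is covered even in the state-action sense. When $T\ge CAH^{3/2}\log K$, the comparator in Theorem 3.3(a) has its *whole trajectory law* bounded by $C$ times that of $\pi^b$. Assuming coverage at longer time scales therefore cannot improve the exponent $1/4$.

## 4. Video-Scored Planners (VSP)

VSP maintains a distribution $\nu$ on the models. We write $\mathbb E_i$ for an average over $i\sim\nu$. The parameters are an integer $J\ge0$ and a number $\gamma\ge16\Lambda$, where
$$\Lambda=A\sqrt{H(J+1)}.$$
There is one planner for each scale $\gamma_j=2^j\gamma$, $0\le j\le J$. Planner $0$ seeks reward and information, and the others seek only information. For regret, $J=0$ suffices.

### 4.1. Planning with a Trimmed Bonus

Fix a scale $j$, a pair $(s,a)$ and a next-state distribution $Q$. With $D_i=D(P_i(\cdot|s,a),Q)$, define the *radius around $Q$* by
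$$b=\max\big\{b'\ge0:\ b'\le\gamma_j\,\mathbb E_i\min(D_i,b')\big\}.$$
Let $u_i=\min(1,D_i/b)$, with $0/0=0$ and $x/0=\infty$ for $x>0$. Then
$$b=\gamma_j\mathbb E_i\min(D_i,b),\qquad \mathbb E_iu_i\le1/\gamma_j,\qquad u_i<1\ \Rightarrow\ D_i=u_ib. \tag{1}$$
The equality follows from continuity. For the middle claim when $b=0$, let $b'\downarrow0$ in $\mathbb E_i\min(D_i/b',1)<1/\gamma_j$.

Write $b_j^k(s,a)$ for the radius around $P_k(\cdot|s,a)$. On the last layer, set $V_0=r$ and $V_j=0$ for $j\ge1$. Working backward, define
$$V_j(s)=\min\Big\{1,\ \max_a\min_{k\in[K]}\big[P_kV_j(s,a)+4b_j^k(s,a)\big]\Big\}. \tag{2}$$
Let $\pi_j(s)$ be a maximizing action.

For each $(s,a)$, a minimizing $k$ gives a center $Q_j=P_k(\cdot|s,a)$, its radius $b_j$, and the associated numbers $u_{j,i}(s,a)$. Put
$$U_{j,i}(s)=\max_au_{j,i}(s,a),\qquad \Delta_j(s,s')=V_j(s')-V_j(s).$$
The number $U_{j,i}(s)$ measures how much model $i$ disagrees with the others at $s$. By (1), $\mathbb E_iU_{j,i}(s)\le A/\gamma_j$.

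### 4.2. Scoring Models on a Video

A model earns credit when it disagrees at a state where the values change:
$$f_i(s,s')=U_{0,i}\Delta_0^2+U_{J,i}|\Delta_0|+\sum_{j=1}^JU_{j-1,i}\Big(\mathbf 1\{V_j(s)=1\}\,|\Delta_0|+16|\Delta_j|\Big). \tag{3}$$
Here each $U$ is evaluated at $s$. Let $\bar f=\mathbb E_if_i$.

If most models are wrong, the values may drift along the videos and $\bar f$ may be large. We subtract a correction for this. Call $i$ *typical at $s$* if $U_{j,i}(s)\le1/4$ for all $j$. By Markov's inequality, the atypical models have weight at most $\sum_j4A/\gamma_j\le1/2$. Hence
$$\omega_i(s)=\frac{\mathbf 1\{i\text{ is typical at }s\}}{\nu\{k:k\text{ is typical at }s\}}$$
lies in $[0,2]$ and has $\mathbb E_i\omega_i(s)=1$. Set $\Psi=0$ on the last layer, and let
$$\Psi(s)=\max_{a,\ i\text{ typical at }s}\ \mathbb E_{s'\sim P_i(\cdot|s,a)}\big[\bar f(s,s')+\Psi(s')\big],\qquad \xi(s,s')=\bar f(s,s')+\Psi(s')-\Psi(s). \tag{4}$$
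The score of model $i$ on a video is
$$X_i=C\sum_{h=1}^H\big[f_i(s_h,s_{h+1})-\omega_i(s_h)\,\xi(s_h,s_{h+1})\big]. \tag{5}$$

### 4.3. Algorithm Summary

Set
$$\Gamma=5\gamma+1000C\Lambda J,\qquad \eta=\frac1{12\Gamma},\qquad m=\lceil CH^2(J+1)^2\rceil.$$

**Algorithm 1: VSP**

Start with $\nu$ uniform. Repeat the following until $T$ episodes have been played.

1. Compute the planners and scores from the current $\nu$.
2. With probability $m/(m+1)$, read a fresh video and update $\nu(i)\propto\nu(i)\exp(\eta X_i/m)$.
3. Otherwise, play the next episode $t$:
   - Record $\hat\pi_t=\pi_0$.
   - Run $\pi_0$ with probability $5\gamma/\Gamma$, and each $\pi_j$, $j\ge1$, with probability $1000C\Lambda/\Gamma$.
   - Update $\nu(i)\propto\nu(i)\,\ell_i^{1/4}$, where $\ell_i=\prod_hP_i(s_{h+1}|s_h,a_h)$.

Return the uniform mixture of $\hat\pi_1,\dots,\hat\pi_T$.

The videos can be collected in advance. By a Chernoff bound, $2(m+1)T$ of them suffice except with probability $e^{-T/4}$.

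## 5. Conclusion

For finite realizable model classes under transition coverage, we have determined the worst-case horizon dependence of passive RL up to logarithmic factors, in the ranges stated above. Regret grows as $H^{1/4}$, while the sample complexity depends on the horizon only through a term of order $\sqrt H/\varepsilon$. The guarantees are statistical: VSP enumerates states and models, and we have not optimized the number of videos.

## A. Proofs and Auxiliary Lemmas

### A.1. Proof of Theorems 3.1 and 3.2

Both theorems follow from one inequality.

**Proposition A.1.** *Let $J\ge0$, $\gamma\ge16\Lambda$ and $\beta=200C(A/\gamma+\Lambda/\gamma_J)$. Then*
$$\mathbb E\exp\Big(\eta\sum_{t=1}^T\big(\mathrm{SubOpt}(\hat\pi_t)-\beta\big)\Big)\le K.$$

By Jensen's and Markov's inequalities, respectively, the bound
$$\sum_{t=1}^T\mathrm{SubOpt}(\hat\pi_t)\le12\Gamma\iota+\beta T \tag{6}$$
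holds in expectation and with probability at least $1-\delta$.

*Proof of Theorem 3.1.* Take $J=0$, so that $\hat\pi_t$ is the policy played. If $T<CA\sqrt H\iota$, the bound follows from $\mathrm{Reg}(T)\le T$. Otherwise take
$$\gamma=16\big(CA\sqrt H\,T/\iota\big)^{1/2}\ge16\Lambda.$$
The right side of (6) is at most $60\gamma\iota+400CA\sqrt H\,T/\gamma=985H^{1/4}\sqrt{CAT\iota}$. ∎

*Proof of Theorem 3.2.* Take $J=\lceil\log_2(1/\varepsilon)\rceil$ and $\gamma=800C(A/\varepsilon+\Lambda)$. Then $\beta\le\varepsilon/4+2^{-J}/4\le\varepsilon/2$. For $T=\lceil24\Gamma\iota/\varepsilon\rceil$, (6) bounds the suboptimality of the output by $\varepsilon$. Finally, $\Gamma=O\big(CA/\varepsilon+CA\sqrt H(J+1)^{3/2}\big)$. ∎

The proposition needs three lemmas, each valid for every $\nu$. The first bounds the gain that a model predicts in one step.

**Lemma A.2.** *Fix $i,s,a$, and abbreviate $P=P_i(\cdot|s,a)$ and $u_j=u_{j,i}(s,a)$. Then:*

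*(a) $P\Delta_j\le u_jP\Delta_j^2$ whenever $u_j<1$;*

*(b) $P\Delta_0\le Pf_i$.*

*Proof.* (a) If $V_j(s)=1$, then $\Delta_j\le0$ and the claim holds. If $V_j(s)<1$, then (2) gives $Q_j\Delta_j\le-4b_j$. Lemma A.5 and (1) now give
$$P\Delta_j\le-4b_j+2\sqrt{u_jb_jP\Delta_j^2}+u_jb_j\le u_jP\Delta_j^2-2b_j.$$
This proves (a). Since $|\Delta_j|\le1$, it also shows that
$$b_j\le P|\Delta_j|\qquad\text{if }u_j<1\text{ and }V_j(s)<1. \tag{7}$$

(b) All terms of $f_i$ are nonnegative, so we may assume $V_0(s)<1$. If $u_0<1$, apply (a). If $u_J=1$, use $f_i\ge|\Delta_0|$.

Otherwise, let $j\ge1$ be the first index with $u_j<1$. Then $U_{0,i}(s)=U_{j-1,i}(s)=1$. If $V_j(s)=1$, again $f_i\ge|\Delta_0|$. So assume $V_j(s)<1$.

Since $\mathbb E_k[u_{0,k}(s,a)+u_{j,k}(s,a)]\le2/\gamma<1$, some model $k$ has both numbers below $1$. Apply (1) and the triangle inequality along $P,\ Q_j,\ P_k(\cdot|s,a),\ Q_0$:
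$$D(P,Q_0)\le\big(2\sqrt{b_j}+\sqrt{b_0}\big)^2\le8b_j+2b_0.$$
Lemma A.5 and (7) then yield
$$P\Delta_0\le-4b_0+P\Delta_0^2+2D(P,Q_0)\le P\Delta_0^2+16P|\Delta_j|\le Pf_i.\qquad∎$$

The second lemma is where $\sqrt H$ appears.

**Lemma A.3.** *For every state $s$,*
$$\Psi(s)\le\frac{4A}{\gamma}+200\Lambda\Big(\frac1{\gamma_J}+\sum_{j=1}^J\frac{V_j(s)}{\gamma_j}\Big).$$
*Moreover, $|X_i|\le60CH(J+1)$ for every model and video.*

*Proof.* Run the Markov chain from $s$ that uses the maximizing model and action in (4) at each state. Then $\Psi(s)=\mathbb E\sum_h\bar f$, and
$$\bar f\le\frac A\gamma\Delta_0^2+\frac A{\gamma_J}|\Delta_0|+\sum_{j=1}^J\frac{2A}{\gamma_j}\big(\mathbf 1\{V_j=1\}|\Delta_0|+16|\Delta_j|\big). \tag{8}$$
The chain uses only typical models. By Lemma A.2(a), each $V_j$ along it satisfies the hypothesis of Lemma A.6. In particular,
$$\mathbb E\sum_h\Delta_0^2\le4,\qquad \mathbb E\sum_h|\Delta_0|\le2\sqrt H.$$
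The process $V_j$ reaches $1$ with probability at most $2V_j(s)$. Restarting the chain at that time gives
$$\mathbb E\sum_h\mathbf 1\{V_j=1\}|\Delta_0|\le4\sqrt H\,V_j(s).$$
The function $z\sqrt{\log(e/z)}$ is increasing on $[0,1]$, and hence is at most $(z+2^{-J})\sqrt{J+1}$. Therefore
$$\mathbb E\sum_h|\Delta_j|\le6\sqrt{H(J+1)}\,\big(V_j(s)+2^{-J}\big).$$
Substituting these bounds into (8) and using $\sum_{j\ge1}1/\gamma_j\le1/\gamma$ proves the first claim.

Since $\gamma\ge16\Lambda$, we obtain $0\le\Psi\le26$ and $0\le\bar f\le36A/\gamma\le3$. Thus $|\xi|\le29$. Together with $0\le f_i\le2+17J$, this proves the second claim. ∎

The third lemma shows that a planner's value is realized as reward or as information. For a trajectory, let $S_i=\sum_hD\big(P_i(\cdot|s_h,a_h),P_\star(\cdot|s_h,a_h)\big)$. Define
$$I(\pi)=\mathbb E_i\,\mathbb E^\pi\min(1,S_i),$$
where $\mathbb E^\pi$ refers to the true MDP.

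**Lemma A.4.** *We have $V_0(s_1)\le v(\pi_0)+5\gamma I(\pi_0)$, and $V_j(s_1)\le5\gamma_jI(\pi_j)$ for $j\ge1$.*

*Proof.* Run $\pi_j$ in the true MDP. Let $\rho_h=b_j^\star(s_h,a_h)$ and $\rho=\sum_h\rho_h$. Choosing $k=\star$ in (2) shows that $V_j(s_h)+4\sum_{h'<h}\rho_{h'}$ is a submartingale.

Stop it at the first $h\le H$ with $\sum_{h'\le h}\rho_{h'}\ge1$, or at $H+1$ if there is none. This is a stopping time because $s_h$ determines $\rho_h$. The stopped value is at most $5$ in the first case and equals $V_j(s_{H+1})+4\rho$ in the second. Hence
$$V_j(s_1)\le\mathbb E^{\pi_j}V_j(s_{H+1})+5\,\mathbb E^{\pi_j}\min(1,\rho).$$

Form $S_i'$ by truncating the $h$-th term of $S_i$ at $\rho_h$. Then $S_i'\le\min(S_i,\rho)$, and (1) gives $\mathbb E_iS_i'=\rho/\gamma_j$. On every trajectory,
$$\mathbb E_i\min(1,S_i)\ge\frac{\mathbb E_iS_i'}{\max(1,\rho)}=\frac{\min(1,\rho)}{\gamma_j}.$$
Combining the two displays proves the lemma. ∎

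*Proof of Proposition A.1.* The claim is immediate if $\beta>1$, so assume $\beta\le1$. We show that
$$\Phi=\frac1{\nu(\star)}\exp\Big(\eta\sum_{\text{episodes }t\text{ so far}}\big(\mathrm{SubOpt}(\hat\pi_t)-\beta\big)\Big)$$
is a supermartingale over the iterations of the algorithm. Condition on the past. Put $\sigma=\mathrm{SubOpt}(\pi_0)$, and let $\bar I$ be the average of $I(\pi_j)$ under the probabilities in Step 3.

*Video step.* Since $\mathbb E_i\omega_i=1$, the average score telescopes on every video:
$$\mathbb E_iX_i=C\Psi(s_1).$$
If $\star$ is typical at $s$, then (4) gives $P_\star\xi(s,a)\le0$ for every action, including the unobserved action of the demonstrator. If it is not typical, then $\omega_\star(s)=0$. Thus, for every $C$-covered policy $\pi$,
$$\mathbb EX_\star\ge C\sum_{s,s'}\mu f_\star\ge\sum_{s,s'}d^\pi f_\star\ge\mathbb E^\pi\sum_h\Delta_0=v(\pi)-V_0(s_1).$$
The last inequality is Lemma A.2(b). Take the supremum over $\pi$ and apply Lemmas A.3 and A.4:
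$$\mathbb E[\mathbb E_iX_i-X_\star]\le\beta_0+\Gamma\bar I-\sigma,\qquad \beta_0=\frac{4CA}\gamma+\frac{200C\Lambda}{\gamma_J}.$$

A video multiplies $\Phi$ by $\mathbb E_ie^{y_i}$, where $y_i=\eta(X_i-X_\star)/m$. Lemma A.3 and $\eta\le1/(60\gamma)$ give $|y_i|\le1$ and $y_i^2\le(\eta/m)\,240C/\gamma$. By $e^y\le1+y+y^2$, the expected multiplier is at most
$$1+\frac\eta m\Big(\beta_0+\Gamma\bar I-\sigma+\frac{240C}\gamma\Big). \tag{9}$$

*Episode step.* We use the usual Hellinger supermartingale (Jacod & Shiryaev, 2003). Each one-step factor of $(\ell_i/\ell_\star)^{1/2}e^{S_i/2}$ has conditional mean $(1-D/2)e^{D/2}\le1$, where $D$ is the corresponding term of $S_i$. By Cauchy–Schwarz and $e^{-x/2}\le1-\min(1,x)/3$,
$$\mathbb E(\ell_i/\ell_\star)^{1/4}\le\big(\mathbb Ee^{-S_i/2}\big)^{1/2}\le1-\tfrac16\mathbb E\min(1,S_i).$$
We have $|\sigma-\beta|\le2$, $e^{-2\eta}\ge1/2$ and $\eta\Gamma=1/12$. The expected multiplier of $\Phi$ is therefore at most
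$$e^{\eta(\sigma-\beta)}(1-\bar I/6)\le1+\eta\big(\sigma-\beta+4\eta-\Gamma\bar I\big). \tag{10}$$

*Combining the steps.* Average (9) and (10) with weights $m/(m+1)$ and $1/(m+1)$. Both $\sigma$ and $\bar I$ cancel, leaving
$$1+\frac\eta{m+1}\Big(\beta_0+\frac{240C}\gamma+4\eta-\beta\Big)\le1,$$
where we used $A\ge2$. So $\Phi$ is a nonnegative supermartingale starting at $K$. Stop it after episode $T$ and use $\nu(\star)\le1$. ∎

### A.2. Proof of Theorem 3.3

All our hard families begin in the same way. The first step draws a uniform *context* $x\in[n]$. The agent then descends a binary tree to one of $R$ *doors*, where $R$ is the largest power of two with $4R\le C$. In the tree, action $0$ turns left and the other actions turn right. The behavior policy and the comparator use the same fixed action for right turns.

One more step enters a corridor of at most $L=\lfloor H/2\rfloor$ steps. Idle steps pad the horizon to $H$, and both policies play $0$ wherever actions have no effect. States record the context, the door and the time. In the corridor there is an action $0$ and $B=\lfloor(A-1)/2\rfloor$ pairs of actions $(a,+),(a,-)$. A leftover action copies $0$.

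Each context has one *special cell* among $M$ cells, so there are $M^n$ models. We draw the special cells independently and uniformly and bound the average performance. This use of contexts follows Agarwal et al. (2012).

**The random-walk family.** Fix integers $g\ge1$ and $1\le k\le\sqrt L$. The first step also draws a uniform label $y\in[g]$, which the state retains. Let $w=8\lceil\sqrt L\rceil$, $\theta=2\pi/w$ and $\lambda=\cos\theta$. Then
$$\frac{\pi}{8\sqrt L}\le\theta\le\frac\pi{4\sqrt L},\qquad \lambda^L\ge1-\frac{L\theta^2}2\ge\frac12.$$

The corridor has $L$ steps and starts at a uniform position $z\in\mathbb Z_w$. Action $0$ adds a fair random sign to $z$. The final reward is $\frac12+\frac14\sin\theta z$.

Mark $\lfloor L/k\rfloor$ disjoint blocks of $k$ consecutive steps. A cell is a tuple (label, door, block, action pair), so
$$M=gRB\lfloor L/k\rfloor.$$
In the special cell, $(a,\pm)$ moves $z$ by $\pm1$ deterministically. We call such a move a *hit*. Any other use of a paired action in the corridor causes *death*, an absorbing state with reward $0$.

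The behavior policy chooses a uniform door. It plays the special pair with fair independent signs in the special cell, and plays $0$ elsewhere in the corridor. The videos therefore have the same law in every model.

**A covered comparator.** With $u$ corridor steps left, the value of the random walk is
$$W_u(z)=\tfrac12+\tfrac14\lambda^u\sin\theta z\in[\tfrac14,\tfrac34].$$
Suppose the special block starts at position $z$ and is followed by $u$ steps. Playing $(a,+)$ throughout the block changes the value by
$$\tfrac14\lambda^u\big[\sin\theta(z+k)-\lambda^k\sin\theta z\big].$$
The bracket is a sinusoid in $z$ of amplitude $|e^{\mathrm i\theta k}-\lambda^k|\ge\sin\theta k\ge\theta k/2$. A unit sinusoid of this frequency has mean $0$ and mean square $1/2$ on $\mathbb Z_w$, so its positive part has mean at least $1/4$.

When the label is special, the comparator takes the special door and plays $(a,+)$ throughout the block if this increases the value. In all other respects it follows the behavior policy. With $G=\theta k/4$ and $\alpha=G/g$, its value is at least $\frac12+\alpha/16$.

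Its position law is always at most twice the uniform law. Indeed, it splits the uniform law into two parts and moves each by doubly stochastic kernels. Its state-action occupancy is thus at most $4R\le C$ times that of the behavior policy. Hence
$$v_C\ge\tfrac12+\alpha/16. \tag{11}$$

**An upper bound for all policies.** A hit increases $W$ by at most $\theta/4$, and an episode has at most $k$ hits. Death decreases it by at least $1/4$. Therefore
$$v(\pi)\le\tfrac12+G\,\mathbb P^\pi(\text{some hit})-\tfrac14\mathbb P^\pi(\text{death}). \tag{12}$$

**Parameters.** For any $\alpha_0\le1/32$, we can arrange $\alpha_0\le\alpha\le2\alpha_0$. If $\alpha_0\ge\theta/4$, take $g=1$ and $k=\lceil4\alpha_0/\theta\rceil\le\sqrt L$. Otherwise take $k=1$ and $g=\lfloor\theta/(4\alpha_0)\rfloor$. In both cases, for an absolute constant $c'>0$,
$$c'CA\sqrt H/\alpha\le M\le CA\sqrt H/\alpha,\qquad M/g\ge\lfloor\sqrt L\rfloor\ge200. \tag{13}$$
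The last inequality holds when $c_0$ is large.

**Finding the special cell.** Fix a context $x$ and all randomness except its special cell. Consider the *blank run*, in which $x$ has no special cell and the learner receives the same video law. A *try* is an episode in context $x$ that uses a paired action in the corridor.

In the blank run, each try tests at most one cell and ends in death. The real run agrees with it until the special cell is tested. Consequently:

- the first hit in $x$ occurs within the first $q$ tries with probability at most $q/M$;
- it occurs in any specified episode with probability at most $1/(nM)$.

**Part (a).** Take $n=\lfloor\log K/\log(CAHT)\rfloor$ and $\alpha_0=c_1(nCA\sqrt H/T)^{1/2}\le c_1$, for a small absolute constant $c_1$. For $c_0$ large, (13) and the choice of $g$ give $M\le CAHT$ and $ng\le T$. In particular, $M^n\le K$. Put $q=\lfloor M/100\rfloor$. By (13), taking $c_1$ small ensures
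$$2\alpha T/n\le q/4.$$

Let $Y_x$ be $G$ times the number of episodes with a hit in context $x$, minus a quarter of the number of deaths there. A hit requires the right context and label. Conditional on the history through the first hit, the expected positive term of $Y_x$ is therefore at most
$$G\big(1+T/(ng)\big)\le2\alpha T/n.$$
If the first hit comes after $q$ tries, the earlier deaths cancel this amount. If there is no hit, $Y_x\le0$. The remaining event has probability at most $1/100$, so $\mathbb EY_x\le\alpha T/(50n)$. By (11) and (12),
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{\alpha T}{16}-\frac{\alpha T}{50}\ge\frac{c_1}{25}\big(nCA\sqrt H\,T\big)^{1/2}.$$
This proves (a).

If $T\ge CAH^{3/2}\log K$, then $\alpha_0<\theta/4$ and $k=1$. The comparator then changes only the door and one sign, so its trajectory density ratio is at most $2R\le C$, as claimed in Section 3.1.

**Part (b).** Take $n=\lfloor\log K/\log(CAH/\varepsilon)\rfloor$ and $\alpha_0=32\varepsilon$, so that again $M^n\le K$. Regard an execution of the output $\hat\pi$ as episode $T+1$.

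A hit in that episode is either the first hit in its context, or follows an earlier hit and requires drawing the special label again. Summing over contexts, its probability is at most $1/M+T/(nMg)$. By (12),
$$\mathbb E\big(v(\hat\pi)-\tfrac12\big)_+\le\alpha\Big(\frac gM+\frac T{nM}\Big).$$
By (11), success requires $v(\hat\pi)-\frac12\ge\alpha/32$. If $T\le nM/200$, Markov's inequality bounds the success probability by $0.32$. Thus $T=\Omega(nCA\sqrt H/\varepsilon)$ is necessary.

The term in $1/\varepsilon^2$ follows from the family with $L'=1$ in Appendix A.3. Choosing the harder of the two families proves (b). ∎

### A.3. Proof of Theorem 3.4

We adapt the waiting construction of Domingues et al. (2021) and use the bandit argument of Auer et al. (2002). Keep the contexts and doors of Appendix A.2, with $n=\lfloor\log K/\log(CAH)\rfloor$.

**The lottery family.** The corridor has $L'\in\{1,L\}$ steps. At each step the state shows a fresh uniform *tag* in $[L']$. Action $0$ waits, and waiting to the end earns $1/2$. A paired action tosses a coin and moves to an absorbing state with reward $0$ or $1$. The absorbing state does not retain the tag.

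A cell is a tuple (door, tag, action pair), so $32\le M=RL'B\le CAH$. In the special cell, $(a,\pm)$ wins with probability $\frac12\pm\alpha$, where $\alpha\le1/4$. All other coins are fair.

The behavior policy chooses a uniform door, waits for the special tag of its context, and plays the special pair with a fair sign. At corridor step $h$ it is still waiting with probability $(1-1/L')^{h-1}$, in which case its tag is uniform. Wins and losses are equally likely. So each frame has the same law in all models. When $L'=1$, the entire video has the same law in all models.

The comparator takes the special door, waits for the special tag, and plays $(a,+)$. Its state-action density ratio is at most $2R\le C$. The tag appears with probability at least $1-1/e$, so
$$v_C\ge\tfrac12+\alpha/2.$$

**Information bound.** Let $p_{x,e}(\pi)$ be the probability that $\pi$ plays cell $e$, given context $x$. It does not depend on the model, and $\sum_ep_{x,e}\le1$. Let $p(\pi)$ be the average over $x$ of this probability at the special cell. Then $v(\pi)\le\frac12+\alpha p(\pi)$.

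Fix $x$ and the special cells of the other contexts. Let $\mathbb Q_e$ be the law of the interaction when $e$ is special in $x$, and let $\mathbb Q_0$ be its law when all coins in $x$ are fair. If $N_e$ counts the plays of $e$ in context $x$, the chain rule gives
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_e)\le4\alpha^2\,\mathbb E_0N_e,\qquad \sum_e\mathbb E_0N_e\le T/n.$$
By Pinsker's and Jensen's inequalities, every policy $\hat\pi$ computed from $T$ episodes satisfies
$$\mathbb E\,p(\hat\pi)\le\frac1M+\sqrt{\frac{2\alpha^2T}{nM}}\le\frac3{32}\qquad\text{if }T\le\frac{nM}{512\alpha^2}. \tag{14}$$

For sample complexity, take $\alpha=4\varepsilon$. Success requires $p(\hat\pi)\ge1/4$, which has probability at most $3/8$ under (14). Hence $T=\Omega(nCAL'/\varepsilon^2)$ is necessary. The case $L'=1$ completes Theorem 3.3(b), and $L'=L$ gives the bound for still frames.

For regret, take $L'=L$ and $\alpha=\sqrt{nM/(512T)}\le1/4$. Applying (14) to the uniform mixture of the policies played gives
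$$\mathbb E\,\mathrm{Reg}(T)\ge\alpha T/4=\Omega\big(\sqrt{nCAHT}\big).\qquad∎$$

### A.4. Technical Lemmas

The first lemma is a standard variance-sensitive change of measure; a similar one is used by Wang et al. (2024).

**Lemma A.5.** *If $|\varphi|\le1$, then $P\varphi-Q\varphi\le2\sqrt{D(P,Q)\,P\varphi^2}+D(P,Q)$.*

*Proof.* Write $P-Q=2\sqrt P(\sqrt P-\sqrt Q)-(\sqrt P-\sqrt Q)^2$. Multiply by $\varphi$, sum, and apply Cauchy–Schwarz to the first term. ∎

**Lemma A.6 (Variation of a Near-Supermartingale).** *Let $Z_h\in[0,1]$ be an adapted process that starts at $z$ and takes at most $H$ steps. Suppose its increments $\Delta_h$ satisfy $\mathbb E_h\Delta_h\le\frac14\mathbb E_h\Delta_h^2$, where $\mathbb E_h$ conditions on the past. Then*
$$\mathbb E\sum_h\Delta_h^2\le4z,\qquad \mathbb P(\exists h:Z_h=1)\le2z,\qquad \mathbb E\sum_h|\Delta_h|\le\min\Big\{2\sqrt H,\ 6z\sqrt{H\log(e/z)}\Big\},$$
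*where the last expression is $0$ at $z=0$.*

*Proof.* The increment of $Z_h-Z_h^2/2$ is $(1-Z_h)\Delta_h-\Delta_h^2/2$, whose conditional mean is at most $-\frac14\mathbb E_h\Delta_h^2$. Summing gives the first bound, and Cauchy–Schwarz then gives $\mathbb E\sum_h|\Delta_h|\le2\sqrt H$. The same process is a nonnegative supermartingale that equals $1/2$ when $Z_h=1$. The maximal inequality gives the second bound.

For the remaining bound, let $Y_h=Z_h-Z_h^2/4$. The same calculation shows that $Y$ is a nonnegative supermartingale. Also, $|\Delta_h|\le2|Y_{h+1}-Y_h|$. Write $\zeta_h=(Y_h-Y_{h+1})_+$. The expected upward movement of a supermartingale is at most its expected downward movement, so
$$\mathbb E\sum_h|\Delta_h|\le4\,\mathbb E\sum_h\zeta_h.$$

The function $F(y)=y\log(e/y)$ is increasing on $[0,1]$ and has $F''(y)=-1/y$. For $Y_h>0$, Taylor's theorem gives
$$F(Y_{h+1})\le F(Y_h)+F'(Y_h)(Y_{h+1}-Y_h)-\frac{\zeta_h^2}{2Y_h}.$$
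Once $Y$ reaches $0$ it stays there, so those steps contribute nothing. Summing gives $\mathbb E\sum_h\zeta_h^2/Y_h\le2F(z)$. Since $\mathbb E\sum_hY_h\le Hz$, Cauchy–Schwarz yields
$$\mathbb E\sum_h|\Delta_h|\le4\sqrt{2HzF(z)}\le6z\sqrt{H\log(e/z)}.\qquad∎$$
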